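# Sharp Bounds on the Number of Boundary Segments Needed for Neural Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehrotra, Mohan and Ranka estimated the number of boundary samples needed by a 2 hidden layer network by counting the hyperplane segments between different classes. They obtained $\Omega(\min(n,d)M)$ for $M$ clusters that each fill one region of the first hidden layer. We treat clusters of any size and shape. If $n\ge d$ hyperplanes in general position cut $\mathbb R^d$ into $R$ regions, we show that any $m\le R/2$ regions have at least $m\sqrt d/(9(n+1))$ boundary segments. For $n\ge Cd^3$, we determine the least possible boundary at every scale $m$, up to an absolute constant. For two classes of asymptotically equal size, the minimum is $(\sqrt{2/\pi}+o(1))R\sqrt d/n$ as $d$ and $n/d^3$ tend to infinity.

## 1 Introduction

Consider a network of threshold nodes with $d$ inputs and two hidden layers. The $n$ nodes of the first hidden layer are hyperplanes that cut the input space into *regions*, and the later layers assign a class to each region. The decision boundary consists of *segments*, the $(d-1)$-dimensional pieces into which the hyperplanes cut one another.

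Mehrotra, Mohan and Ranka [13] proposed to charge a fixed number of boundary samples to each segment that separates two classes. They proved that hyperplanes in general position form at least $\min(n,d)/2$ segments per region, and concluded that $M$ clusters require $\Omega(\min(n,d)M)$ boundary samples. Their count is accurate when each region is a cluster and neighboring regions belong to different classes.

A wide network has far more regions than clusters. Most of its segments may then lie inside a cluster, where they separate nothing. We ask how many segments must remain on the decision boundary, however the hyperplanes are placed and the clusters are shaped. As in [13], the dependence on $d$ is the main concern, so **all constants in this paper are absolute** unless stated otherwise.

### 1.1 Main Results

Section 2 gives lower bounds on the boundary of a set of regions, and section 3 constructs arrangements that attain them. Section 4 returns to clusters and samples. The proofs are in the appendix.

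The hyperplanes are in general position throughout. We assume $n\ge d$; for $n<d$, replace $d$ by $n$. Let $R$ be the number of regions. For a set $T$ of $m$ regions, let $b(T)$ be the number of segments between $T$ and the other regions. Our results are the following.

1. For all $n\ge d$ and $m\le R/2$,
$$b(T)\ge \frac{\sqrt d}{9(n+1)}\,m .$$

2. For $n\ge 3d(1+\ln d)$ and $1\le m\le R/2$, we have $b(T)=\Omega(F(m))$, where
$$F(m)=D(m)\,\min\Big\{1,\sqrt{\tfrac{\ln (R/m)}{d}}\Big\}.$$
The explicit function $D$ is defined in section 2.1. It has order $dm$ for $m\le 2^d$, and order $m^{1-1/d}$ for $m\ge 8^d$. For $n\ge Cd^3$, the bound is attained at every scale $m$, up to a constant.

3. Let $I$ be the Gaussian isoperimetric function. If $d\to\infty$, $n/d\to\infty$ and $m/R\to\alpha\in(0,1)$, then
$$b(T)\ge (2I(\alpha)-o(1))\,\frac{\sqrt d}{n}\,R .$$
The constant $2I(\alpha)$ is best possible when $n/d^3\to\infty$.

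4. For $n$ as in item 2, clusters of $m_1\ge\dots\ge m_M$ regions are separated by $\Omega\big(\sum_{j\ge2}F(m_j)\big)$ segments. Every term is $\Omega(d)$, so this contains the bound $\Omega(\min(n,d)M)$.

5. Convex sets of regions do not minimize the boundary, already for $d=3$. For large $d$ they can be worse by a factor of order $\sqrt d$.

### 1.2 Related Work

Baum and Haussler [2] bound the number of random samples needed in the worst case over all targets of an architecture. The approach of [13], which we follow, measures the boundary of each individual target.

Minimizing $b(T)$ is an edge-isoperimetric problem. Harper [7] solved it for the cube, which is the case $n=d$, and Bollobás and Leader [4] treated grids. The closest earlier work is that of Marc [12], on hyperplanes in general position. He showed that a proper *convex* set of $\sum_{i\le d}\binom xi$ regions, with $x\ge d-1$ real, has at least $\sum_{i\le d-1}\binom xi$ boundary segments [12, Corollary 3.6]. He conjectured that convex sets minimize the boundary, verified this for $d=2$, and proved $b(T)=\Omega(m^{2/3})$ for $d=3$ when $T$ holds at most a fixed fraction of the regions. Our results determine the dependence on the dimension and disprove the conjecture.

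We use the shifting technique of Alon [1] and Frankl [6], which Haussler [9] applied to counting edges. The case $p=n$ of lemma 1 is due to Rubinstein, Bartlett and Rubinstein [14]. The general case uses the Kruskal–Katona theorem, as does [12]. The main new step is to shift a set and its complement together while controlling their overlap (lemma 2).

A factor $\sqrt d$ also appears in the vertex-isoperimetric inequalities of Christofides, Ellis and Keevash [5] for sets of fixed size, and of Jiang and Yehudayoff [10] for Hamming balls. Lemmas 3 and 6 are inequalities of this kind that tolerate an overlap. Their proofs borrow the correlation argument of Harris [8] and Bobkov's induction with the Gaussian isoperimetric function [3]. Section 3.2 gives a geometric realization of the threshold families that serve as examples in [5].

## 2 Boundary of an Arbitrary Set of Regions

"General position" means that any $i\le d$ of the hyperplanes meet in a flat of dimension $d-i$, and that no $d+1$ of them meet. We identify a region with the subset of $[n]=\{1,\dots,n\}$ formed by the nodes that fire on it. Let $X$ be the family of these subsets. Segments correspond to the *edges* of $X$, that is, to the pairs of members that differ in exactly one element.

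### 2.1 Number of Regions (R) and Segments (A)

For integers $p\ge0$, put
$$R(p,d)=\sum_{i=0}^d\binom pi,\qquad A(p,d)=\sum_{i=0}^d i\binom pi,\qquad \delta(p)=d-\frac{A(p,d)}{R(p,d)} .$$
There are $R=R(n,d)$ regions and $A=A(n,d)$ segments, and $A/R\ge d/2$ [13, section 2].

For $m\ge1$, let $p$ be the least integer with $R(p,d)\ge m$, and define $D(m)=m\,\delta(p)$. Appendix 6.1 verifies that
$$\delta(p)\ge\frac d{p+1}\quad(p\ge0),\qquad \delta(p)\le\frac{6d}p\quad(p\ge3d),\tag{1}$$
$$D(m)\ge\max\{d,\ \tfrac12m^{1-1/d}\}.\tag{2}$$
It also shows that $dm/2\le D(m)\le dm$ for $m\le2^d$, and that $D(m)\le17m^{1-1/d}$ for $m\ge8^d$.

### 2.2 Number of Interior Segments (e)

Let $e(Y)$ be the number of edges of a family $Y$ of subsets of $[n]$. Thus
$$b(T)=A-e(T)-e(X\setminus T).$$
We say that $Y$ *shatters* $S$ if every subset of $S$ is the intersection of $S$ with a member of $Y$. Since $d+1$ hyperplanes form fewer than $2^{d+1}$ regions, $X$ shatters no set of size $d+1$.

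**Lemma 1** *If $Y$ shatters no set of size $d+1$ and $|Y|\le R(p,d)$, then $e(Y)\le(d-\delta(p))|Y|$.*

We subtract these bounds from $A=(d-\delta(n))R$, using $p=n$ for $X\setminus T$ in the second statement below.

**Corollary 1** *If the regions are partitioned into sets of sizes $m_1,\dots,m_M$, then at least $\sum_j\big(D(m_j)-m_j\delta(n)\big)$ segments lie between different sets. For one set $T$ of $m$ regions, $b(T)\ge D(m)-m\delta(n)$.*

When every $m_j$ is 1, the sum equals $A$, which is the count in [13].

### 2.3 Bounds for the Ratio b/m

Corollary 1 has the right order for small sets. For large sets it loses a factor depending on $d$, because it ignores the disjointness of $T$ and $X\setminus T$. The next lemma retains most of that information.

A *down-set* is a family closed under taking subsets. Let $B_k$ be the family of subsets of $[n]$ of size at most $k$, where $0\le k\le n$. A *monotone pair* in $B_k$ consists of families $\Delta,\Gamma\subseteq B_k$ such that $\Delta$ and $B_k\setminus\Gamma$ are down-sets. Write $h_n=1+\frac12+\dots+\frac1n$.

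**Lemma 2** *For every set $T$ of $m$ regions, there is a monotone pair in $B_d$ with $|\Delta|=|\Gamma|=m$ and*
$$\sum_{S\in\Gamma}|S|-\sum_{S\in\Delta}|S|\le b(T),\qquad |\Delta\setminus\Gamma|\le h_n\,b(T).$$

A small boundary therefore gives a decreasing family and an increasing family that nearly coincide. We show that the densities of two such families must change quickly from one set size to the next.

Let $a_i$, $g_i$ and $\nu_i$ be the fractions of the $i$-element sets that lie in $\Delta$, $\Gamma$ and $\Delta\setminus\Gamma$, respectively. Put $s_0=0$ and
$$s_i=(a_{i-1}-a_i)+(g_i-g_{i-1}).$$

**Lemma 3** *Let $\alpha>0$, $\psi(t)=\ln\frac{1+\alpha}{t+\alpha}$ and $L=\psi(0)$. Every monotone pair in $B_k$ satisfies*
$$a_k\psi(g_k)-L\nu_k\le\sqrt{kL}\;s_k .$$

These two lemmas give a bound valid for all parameters.

**Theorem 1** *For $n\ge d$ and $1\le m=|T|\le R/2$,*
$$\frac{b(T)}{m}\ \ge\ \left(\frac{6(n+1)}{\sqrt{d\ln(1+R/m)}}+3h_n\right)^{-1}\ \ge\ \frac{\sqrt d}{9(n+1)} .$$

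Combining theorem 1 with corollary 1 gives the bound in terms of $F$.

**Theorem 2** *For $n\ge3d(1+\ln d)$ and $1\le m=|T|\le R/2$, we have $b(T)\ge F(m)/132$.*

A finer version of lemma 3 gives the leading constant. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $I(\alpha)=\varphi(\Phi^{-1}(\alpha))$.

**Theorem 3** *If $d\to\infty$, $n/d\to\infty$ and $|T|/R\to\alpha\in(0,1)$, then*
$$b(T)\ge(2I(\alpha)-o(1))\,\frac{\sqrt d}{n}\,R .$$

## 3 Arrangements with Small Boundaries

### 3.1 Small Sets

We take $p$ hyperplanes and enclose their intersections in a box whose side lengths increase rapidly.

**Lemma 4** *For $0\le p\le n-2d$, some arrangement of $n$ hyperplanes in general position has a set $T$ with $|T|=R(p,d)$ and $b(T)=2D(|T|)$.*

### 3.2 Large Sets

Identify $z\in\mathbb R^d$ with the polynomial $f_z(t)=z_0+z_1t+\dots+z_{d-1}t^{d-1}+t^d$. Choose a set $P^+$ of $p$ positive numbers and a set $P^-$ of $q$ negative numbers, all algebraically independent. Consider the following $n=p+q+d$ hyperplanes:

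- the hyperplanes $\{z:f_z(t)=0\}$, for $t\in P^+\cup P^-$;
- the $d$ *walls* $\{z:z_i=0\}$.

For $1\le j\le d$, let $T_j$ consist of the regions on which $(z_0,\dots,z_{d-1},1)$ has at least $j$ sign changes. By Descartes' rule of signs, a polynomial on the boundary of $T_j$ has at most $j-1$ positive roots and at most $d-j$ negative roots. For $p\approx q$ and large $d$, this keeps most lines of the arrangement away from the boundary.

**Lemma 5** *These hyperplanes are in general position. If $\min(p,q)\ge4d^2$, then*
$$|T_j|=\Big(1+O\big(\tfrac{d^2}p\big)\Big)\sum_{i=j}^d\binom pi\binom q{d-i},\qquad b(T_j)\le\Big(1+O\big(\tfrac{d^3}{\min(p,q)}\big)\Big)\binom p{j-1}\binom q{d-j}.$$

### 3.3 Sharpness of the Bounds

**Theorem 4** *There is a constant $C$ for which the following hold.*

*(i) Let $n\ge Cd^3$ and $1\le m\le R/2$. Some arrangement in general position has a set $T$ with $m/10\le|T|\le m$ and $b(T)\le C\,F(|T|)$.*

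*(ii) Fix $\alpha\in(0,1)$, and let $d\to\infty$ and $n/d^3\to\infty$. There are arrangements in general position and sets $T$ with $|T|/R\to\alpha$ and $b(T)=(2I(\alpha)+o(1))R\sqrt d/n$.*

**Corollary 2** *For $d=3$ and $n\to\infty$, there are sets of $(\frac12-o(1))R$ regions with at most $(\frac14+o(1))n^2$ boundary segments. Every convex set of that size has at least $(2^{-5/3}-o(1))n^2$ boundary segments, and $2^{-5/3}>0.31$.*

## 4 Number of Samples Required

Give each region a class, and define a *cluster* to be a maximal connected set of regions of one class. Let $b$ be the number of segments that separate different classes.

Following [13], we take the number of boundary samples required to be proportional to $b$. This is a modelling convention, and our theorems about segments do not depend on it.

**Theorem 5** *Suppose there are $M\ge2$ clusters, of sizes $m_1\ge\dots\ge m_M$.*

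*(i) For all $n\ge d$, we have $b\ge\dfrac{\sqrt d}{18(n+1)}(R-m_1)$.*

*(ii) For $n\ge3d(1+\ln d)$, we have $b\ge\frac1{264}\sum_{j=2}^MF(m_j)$, and every term of the sum is $\Omega(d)$.*

*(iii) If, in addition, every cluster has at least $R/(2M)$ regions, then*
$$b=\Omega\left(M\Big(\frac RM\Big)^{1-1/d}\min\Big\{1,\sqrt{\tfrac{\ln M}d}\Big\}\right).$$

The bound $\Omega(\min(n,d)M)$ stops growing with $n$ once $n\ge d$. For fixed $d$ and $M$, the bound in (iii) grows like $n^{d-1}$.

One might prefer to charge a sample to each region that touches another class. By lemma 1, a set $Z$ of regions has at most $d|Z|$ edges, so there are at least $b/d$ such regions.

As an example, take two classes of asymptotically equal size, with $d$ and $n/d^3$ large. A decision boundary consisting of one whole hyperplane has $A/n\sim dR/n$ segments. By theorems 3 and 4, the best placement of the hyperplanes and classes reduces this to
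$$\Big(\sqrt{2/\pi}+o(1)\Big)\frac{\sqrt d}{n}R .$$
By Marc's bound, a convex class still needs $\Omega(dR/n)$ segments.

## 5 Concluding Discussion

We have replaced the count of all segments by a count of those that an arbitrary classification must place on its decision boundary. For $n\ge Cd^3$, boxes are optimal up to a constant for sets holding an exponentially small fraction of the regions. For larger sets, the optimum follows a Gaussian profile and is attained by counting sign changes.

The lower bounds use only three facts: $|X|=R$, $e(X)=A$, and $X$ shatters no set of size $d+1$. They hold for every family with these properties, whether or not it comes from hyperplanes.

Several questions remain. We prove sharpness only for $n\ge Cd^3$. Some restriction is necessary, since for $n=d$ Harper's theorem gives $b(T)\ge m$ whenever $m\le R/2$. We do not claim that theorem 5 has the best dependence on $d$ when there are many large clusters. We have also not treated the groups of parallel hyperplanes considered in [13].

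## 6 Appendix

### 6.1 Estimating $\delta$ and $D$

For $p\le d$ we have $\delta(p)=d-p/2$. This gives the first part of (1) in that range, and the estimate of $D(m)$ for $m\le2^d$.

In general, $\delta(p)=\sum_{l=0}^d l\binom p{d-l}/R(p,d)$. For $p\ge d$, use $R(p,d)\ge\binom pd+\binom p{d-1}=\binom{p+1}d$ to get
$$\delta(p)\ge1-\frac{\binom pd}{R(p,d)}\ge\frac d{p+1}.\tag{3}$$
For $p\ge3d$ and $1\le i\le d$, we have $\binom p{i-1}/\binom pi\le r$, where $r=d/(p-d)\le\frac12$. Hence $\delta(p)\le\sum_l lr^l\le4r\le6d/p$. This proves (1).

Now let $p$ be least with $R(p,d)\ge m$. If $p\ge1$, then $m>R(p-1,d)\ge p$. If $p\ge d$, then $m>R(p-1,d)\ge\binom pd\ge(p/d)^d$. In all cases, therefore, $p+1\le\min\{m,2dm^{1/d}\}$, and (2) follows from (1).

If $m\ge8^d$, then $p\ge3d$ and $m\le R(p,d)\le(\mathrm ep/d)^d$. So (1) gives $D(m)\le6\mathrm e\,m^{1-1/d}\le17m^{1-1/d}$. □

### 6.2 Shifting

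Given a family $Y$ and a direction $i\in[n]$, put $Y_0=\{S\in Y:i\notin S\}$ and $Y_1=\{S\setminus\{i\}:i\in S\in Y\}$. The *shift* in direction $i$ replaces $Y_0$ by $Y_0\cup Y_1$, and $Y_1$ by $Y_0\cap Y_1$. We use these standard facts [1, 6, 9]:

- Shifting preserves the size of a family and inclusions between families.
- It does not decrease $e(Y)$, and it creates no new shattered set.
- Shifting once in each direction, in any order, produces a down-set.

For a down-set, $e(Y)=\sum_{S\in Y}|S|$, and every member is shattered.

**Proof of lemma 1:** We may assume that $Y$ is a nonempty down-set. Let $f_i$ count its members of size $i$. Since $|Y|\le2^p$, we have $f_i=0$ for $i>\min(p,d)$. Put $\lambda=|Y|/R(p,d)\in(0,1]$.

Suppose $1\le i\le\min(p,d)$ and $f_i\ge\lambda\binom pi$. Write $f_i=\binom xi$ with real $x\ge i$. Lovász's form of the Kruskal–Katona theorem [11] gives $f_{i-1}\ge\binom x{i-1}$. If $x\ge p$, this is at least $\binom p{i-1}$. If $x<p$, it equals $f_i\,i/(x-i+1)$, which is at least $f_i\,i/(p-i+1)$. In either case $f_{i-1}\ge\lambda\binom p{i-1}$.

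Thus the numbers $f_i-\lambda\binom pi$, for $0\le i\le\min(p,d)$, are nonnegative up to some index $i_0$ and negative afterwards. Their sum is zero, so
$$e(Y)-\lambda A(p,d)=\sum_{i\le\min(p,d)}(i-i_0)\Big(f_i-\lambda\binom pi\Big)\le0 .$$
□

**Proof of lemma 2:** Start with $Y=T$ and $Y'=X\setminus T$, and apply the same shifts to $Y$, $Y'$ and $X$. At every stage:

- $|Y|+|Y'|=R$;
- $e(Y)+e(Y')\ge A-b(T)$;
- $Y\cup Y'$ lies in the shifted copy of $X$, so it shatters no set of size $d+1$.

Call an edge *crossing* if it joins $Y\setminus Y'$ to $Y'\setminus Y$. The number of crossing edges is
$$e(Y\cup Y')+e(Y\cap Y')-e(Y)-e(Y').$$
By lemma 1 with $p=n$, the first two terms sum to at most $(A/R)(|Y\cup Y'|+|Y\cap Y'|)=A$. Hence there are at most $b(T)$ crossing edges *at every stage*.

Consider a pair $\{S,S\cup\{i\}\}$ with $i\notin S$, of which $Y$ contains $u$ members and $Y'$ contains $u'$. After the shift in direction $i$, the two families share $\min(u,u')$ members of the pair. They shared the same number before, unless the pair was a crossing edge, in which case they shared one fewer. So the shift increases $|Y\cap Y'|$ by exactly the number of crossing edges in direction $i$.

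When $t$ directions remain unused, shift in one that has at most $b(T)/t$ crossing edges. The process ends with down-sets $Y,Y'\subseteq B_d$ satisfying $|Y\cap Y'|\le h_nb(T)$.

Take $\Delta=Y$ and $\Gamma=B_d\setminus Y'$. Both have size $m$, and $\Delta\setminus\Gamma=Y\cap Y'$. Finally,
$$\sum_{S\in\Gamma}|S|-\sum_{S\in\Delta}|S|=A-e(Y')-e(Y)\le b(T).$$
□

### 6.3 Inequalities for Monotone Pairs

Fix a monotone pair in $B_k$, and abbreviate $a_k,g_k,\nu_k,s_k$ to $a,g,\nu,s$. For $k\ge1$, put $\varepsilon=a_{k-1}-a_k$ and $\eta=g_k-g_{k-1}$, so that $s=\varepsilon+\eta$.

The *link* at $y\in[n]$ is obtained by keeping the sets that contain $y$ and deleting $y$ from them. It is a monotone pair in $B_{k-1}$ on the ground set $[n]\setminus\{y\}$. We mark its parameters with a superscript $y$.

Choose $y$ uniformly at random, and put $\xi=a^y-a$ and $\zeta=g^y-g$. Then $\mathbb E\xi=\mathbb E\zeta=0$ and $\mathbb E\nu^y=\nu$. We claim that, for every $y$,
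$$\xi\le\varepsilon,\qquad\zeta\ge-\eta.\tag{4}$$

To see this, take a uniform set $S$ of size $k-1$. Add $y$ if $y\notin S$, and otherwise add a uniform element outside $S$. By symmetry, the resulting set $S'$ is uniform among the $k$-element sets containing $y$. Since $S\subset S'$, monotonicity gives $a^y\le a_{k-1}$ and $g^y\ge g_{k-1}$, which is (4).

Averaging (4) shows that $\varepsilon,\eta\ge0$. Thus $a_i$ is nonincreasing in $i$, and $g_i$ is nondecreasing. Also $\mathbb Es^y\le s$, since equality holds for $k\ge2$ and $s^y=0$ for $k=1$.

**Proof of lemma 3** (by induction on $k$): Put $V=a\psi(g)-L\nu$. We prove that, for every $\theta>0$,
$$V\le\Big(\frac L\theta+\frac{k\theta}4\Big)s .$$
For $k\ge1$, the choice $\theta=2\sqrt{L/k}$ then gives the lemma.

*Induction Base:* For $k=0$, we have $a,g\in\{0,1\}$ and $\nu=a(1-g)$. Since $\psi(1)=0$, this gives $V=0$.

*Induction Step:* Suppose first that $s\ge\theta(g+\alpha)$. The density of $\Delta\cap\Gamma$ is $a-\nu\le g$, so $V\le L(a-\nu)\le Lg\le Ls/\theta$.

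Suppose now that $s<\theta(g+\alpha)$. By (4),
$$0\le\mathbb E\big[(\varepsilon-\xi)(\eta+\zeta)\big]=\varepsilon\eta-\mathbb E[\xi\zeta],$$
so $\mathbb E[\xi\zeta]\le s^2/4$. Convexity gives $\psi(g^y)\ge\psi(g)-\zeta/(g+\alpha)$. Multiplying by $a^y\ge0$ and averaging, we obtain
$$\mathbb EV^y\ge V-\frac{\mathbb E[\xi\zeta]}{g+\alpha}\ge V-\frac{\theta s}4 .$$
The induction hypothesis for the links, with $\mathbb Es^y\le s$, completes the step. □

For the sharp constant, fix $\tau\in(0,\frac12)$ and put $U(t)=I(\tau+(1-2\tau)t)-I(\tau)$. This function is smooth on $[0,1]$, vanishes at both ends, and takes values in $[0,1]$. The identity $II''=-1$ gives $U|U''|\le1$.

**Lemma 6** *There are $K$ and $k_0$, depending only on $\tau$, such that every monotone pair in $B_k$ satisfies*
$$U(a)-Kv\le\kappa_ks,\qquad\text{where }\kappa_k=\tfrac12\sqrt{(1+5\tau)(k+k_0)} .$$
*Here $v$ is the variance of $1_\Delta-1_\Gamma$ on a uniform $k$-element set.*

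**Proof** (by induction on $k$): Let $J$ bound $|U''|$ and $|U'''|$. Put $K=J(2+1/\tau)$, and choose $k_0$ so that $\kappa_0\ge8J/\tau$. Write $W=U(a)-Kv$.

*Induction Base:* For $k=0$ we have $W=0$.

*Induction Step:* Put $r=\max(0,-\eta-\xi)$. By (4),
$$0\le r\le\min(1,|\xi-\zeta|),\qquad|\xi|\le s+r,\qquad-(\varepsilon-\xi)(\eta+\xi)\le(s+r)r .$$
Using $sr\le\tau s^2+r^2/(4\tau)$, we get
$$\mathbb E\xi^2=\varepsilon\eta-\mathbb E\big[(\varepsilon-\xi)(\eta+\xi)\big]\le\Big(\frac14+\tau\Big)s^2+\Big(1+\frac1{4\tau}\Big)\mathbb Er^2 .$$
Also $\mathbb E|\xi|^3\le4s^3+4\mathbb Er^2$. Taylor's theorem now gives
$$U(a)-\mathbb EU(a^y)\le\frac{|U''(a)|}2\mathbb E\xi^2+\frac J6\mathbb E|\xi|^3\le\frac{1+4\tau}8|U''(a)|s^2+Js^3+K\,\mathbb Er^2 .$$
By the law of total variance, $v-\mathbb Ev^y=\mathbb E(\xi-\zeta)^2\ge\mathbb Er^2$. With the induction hypothesis, this yields
$$W\le\kappa_{k-1}s+\frac{1+4\tau}8|U''(a)|s^2+Js^3 .$$

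Suppose $W>\kappa_ks$. Then $1\ge U(a)>\kappa_ks$, so both $s$ and $|U''(a)|s$ are at most $1/\kappa_k$. Hence
$$W\le\Big(\kappa_{k-1}+\frac{1+4\tau}{8\kappa_k}+\frac J{\kappa_k^2}\Big)s\le\Big(\kappa_{k-1}+\frac{1+5\tau}{8\kappa_k}\Big)s\le\kappa_ks .$$
The last step uses $\kappa_k-\kappa_{k-1}\ge(\kappa_k^2-\kappa_{k-1}^2)/(2\kappa_k)$. This is a contradiction. □

### 6.4 Lower Bounds for $b(T)$

Write $b=b(T)$ and $\rho=A/R\ge d/2$, and take the pair given by lemma 2. All sums below range over set sizes at most $d$.

Since $|\Delta|=|\Gamma|$ and $\sum_k(k-\rho)\binom nk=0$, summation by parts gives
$$b\ge\sum_{k}(k-\rho)\binom nk(g_k-a_k)=\sum_{l=1}^dw_ls_l,\qquad w_l=\sum_{k\ge l}(k-\rho)\binom nk .\tag{5}$$

We need two estimates of the weights. Substituting the definition of $\rho$ gives
$$w_l=\frac1R\sum_{i<l\le k}(k-i)\binom ni\binom nk .$$
Thus $w_l\ge xy/(x+y)$, where $x=\sum_{i<l}\binom ni$ and $y=R-x$. This expression increases in both $x$ and $y$, so
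$$w_l\ge\frac{\binom n{l-1}\binom nl}{\binom{n+1}l}=\frac l{n+1}\binom nl .\tag{6}$$
For $1\le l\le\rho$, we also have
$$w_l=\sum_{i<l}(\rho-i)\binom ni\ge\frac{(\rho-l+1)\,l}n\binom nl\ge\frac\rho n\binom nl .$$
Using (6) when $l>\rho$, we conclude that
$$w_l\ge\frac d{2(n+1)}\binom nl\qquad(1\le l\le d).\tag{7}$$

**Proof of theorem 1:** Take $\alpha=m/R\le\frac12$ in lemma 3. Then $L=\ln(1+R/m)\ge\ln3$, and $\psi(\alpha)=L-\ln2\ge L/3$.

Give the index $l$ probability $\binom nl/R$. Both $a_l$ and $g_l$ have mean $\alpha$, and both $a_l$ and $\psi(g_l)$ are nonincreasing. Chebyshev's sum inequality and the convexity of $\psi$ therefore give
$$\sum_l\binom nla_l\psi(g_l)\ge m\,\psi(\alpha)\ge\frac{mL}3 .$$
Also $\sum_l\binom nl\nu_l=|\Delta\setminus\Gamma|\le h_nb$. Apply lemma 3 to the restriction of the pair to each $B_l$. By (5) and (7),
$$b\ge\frac d{2(n+1)\sqrt{dL}}\sum_l\binom nl\big(a_l\psi(g_l)-L\nu_l\big)\ge\frac{\sqrt{dL}}{2(n+1)}\Big(\frac m3-h_nb\Big).$$
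Solving for $b$ gives the first inequality of the theorem. The second follows from $L\ge1$ and $h_n\le1+\ln n\le(n+1)/\sqrt n\le(n+1)/\sqrt d$. □

**Proof of theorem 2:** If $D(m)\ge2m\delta(n)$, corollary 1 gives $b\ge D(m)/2\ge F(m)/2$.

Otherwise $D(m)\le12md/n$, by (1). Put $u=1+\ln d$. The function $x/(1+\ln x)$ increases for $x\ge1$, and $1+\ln(3du)=u+\ln(3u)\le3u$. So $n\ge3du$ implies $h_n\le n/d$. Since $6(n+1)\le8n$, theorem 1 gives
$$b\ge\frac{md}{11n}\min\Big\{1,\sqrt{\tfrac{\ln(R/m)}d}\Big\}\ge\frac{F(m)}{132}.$$
□

**Proof of theorem 3:** Since $2I(\alpha)<1$, we may assume $b\le R\sqrt d/n$. By (1) and (3), $\binom nd/R\to1$, and hence $a_d\to\alpha$. The variance in lemma 6 satisfies
$$v\le\frac{|\Delta\setminus\Gamma|+|\Gamma\setminus\Delta|}{\binom nd}\le\frac{2h_nb}{\binom nd}=O\Big(\frac{h_n}{\sqrt n}\Big)\to0 .$$
For fixed $\tau$, inequalities (5) and (6) and lemma 6 give
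$$b\ge\frac d{n+1}\binom nd s_d\ge\Big(\frac{2U(\alpha)}{\sqrt{1+5\tau}}-o(1)\Big)\frac{\sqrt d}nR .$$
Finally, $U(\alpha)\to I(\alpha)$ as $\tau\to0$. □

### 6.5 Counting in the Two Constructions

**Proof of lemma 4:** Choose $p$ hyperplanes with algebraically independent coefficients. A set $S$ of at most $d$ of them meets in a flat of dimension $k=d-|S|$. This flat is the graph of an affine map over the first $k$ coordinates.

Choose $\ell_1,\dots,\ell_d$ successively so large that, on every such flat, the inequalities $|x_i|\le\ell_i$ for $i\le k$ imply $|x_i|<\ell_i$ for $i>k$. Each flat then meets the interior of the box $\prod_i[-\ell_i,\ell_i]$. For $i\le k$, it meets the relative interiors of the faces $x_i=\pm\ell_i$ transversally. It misses the other closed faces.

Add the $2d$ hyperplanes bounding the box, and $n-p-2d$ hyperplanes that miss it. Perturb the added hyperplanes into general position. A small perturbation preserves all the incidences just described. Let $T$ be the set of regions inside the box.

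Hyperplanes in general position cut an open convex set into as many pieces as there are flats meeting it, counting the whole space as a flat. (This follows by adding the hyperplanes one at a time.) Applying this to the box and to each of its faces gives
$$|T|=R(p,d),\qquad b(T)=\sum_S2(d-|S|)=2R(p,d)\delta(p)=2D(|T|).$$
□

**Proof of lemma 5:** In homogeneous coordinates, the hyperplanes have the vectors $(1,t,\dots,t^d)$ and $d$ of the unit vectors. The hyperplane at infinity has the last unit vector. The determinant of any $d+1$ of these vectors is, up to sign, a generalized Vandermonde determinant. It is nonzero by algebraic independence, which proves general position.

*Labelling regions and segments.* We use the standard nearest-point correspondence. Fix a generic point $o$. For a set $S$ of at most $d$ hyperplanes, let $x_S$ be the projection of $o$ on their intersection. By genericity, $x_S$ lies on no other hyperplane. Consequently, $x_S-o$ is a combination of the normals in $S$ with all coefficients nonzero.

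The signs of these coefficients select the unique region whose closure has $x_S$ as its point nearest to $o$. Conversely, the nearest point of every closed region is some $x_S$. So regions correspond bijectively to the sets $S$. In the same way, the segments on a hyperplane $H$ correspond bijectively to the sets $S$ containing $H$. In both cases, $x_S$ lies in the closure of the corresponding region or segment.

*Counting roots.* Descartes' rule says that the number of positive roots, with multiplicity, is at most the number of sign changes among the nonzero coefficients. That number cannot increase on passing to a limit. Applying the rule to $f_z(t)$ and to $f_z(-t)$ shows the following:

- On the closure of a region outside $T_j$, the polynomial $f_z$ has at most $j-1$ positive roots.
- On the closure of a region in $T_j$, it has at most $d-j$ negative roots.

*The size of $T_j$.* If $|S\cap P^+|\ge j$, then the region of $S$ lies in $T_j$. If the region lies in $T_j$, then $|S\cap P^-|\le d-j$. Hence
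$$\sum_{i=j}^d\binom pi\binom q{d-i}\le|T_j|\le\sum_{i=j}^dR(p+d,i)\binom q{d-i}.$$
The size estimate follows from $R(p+d,i)\le\binom{p+2d}i\le\big(1+\frac{2d}{p-d}\big)^d\binom pi$.

*The boundary of $T_j$.* Put $N=\binom p{j-1}\binom q{d-j}$. A boundary segment corresponds to a pair $(S,H)$ in which $H\in S$ is a wall and $x_S$ obeys both root bounds. Thus $|S\cap P^+|=j-1-u$ and $|S\cap P^-|=d-j-u'$, with $u,u'\ge0$. Put $r=u+u'$. The set $S$ contains at most $r+1$ walls.

If $r=0$, the polynomial $x_S$ has $d-1$ prescribed real roots, so its last root is real. That root can be neither positive nor negative, so it is zero. The single wall in $S$ is therefore $\{z_0=0\}$. There are at most $N$ such pairs.

If $r\ge1$, there are at most $d^{r+1}$ choices of $H$ and the other walls in $S$. Put $\gamma=d/(\min(p,q)-d)$. Lowering the lower index of either binomial coefficient in $N$ multiplies it by at most $\gamma$. So there are at most $(r+1)\gamma^rN$ choices for the rest of $S$. Since $d\gamma\le\frac13$,
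$$b(T_j)\le N\Big(1+d\sum_{r\ge1}(r+1)(d\gamma)^r\Big)=N\big(1+O(d^2\gamma)\big).$$
□

### 6.6 Matching the Lower Bounds

Let $n\ge Cd^3$ with $C$ large, and take $p=\lfloor(n-d)/2\rfloor$ and $q=n-d-p$ in lemma 5. Put $\beta_i=2^{-d}\binom di$ and $t_j=\sum_{i\ge j}\beta_i$.

Up to factors $1+O(d^2/n)$, both $\binom pi$ and $\binom qi$ equal $(n/2)^i/i!$ for $i\le d$, and $R$ equals $n^d/d!$. Therefore
$$|T_j|=\big(1+O(d^2/n)\big)t_jR,\qquad b(T_j)\le\big(1+O(d^3/n)\big)\frac{2j}n\beta_jR.\tag{8}$$
In particular, $\frac12t_jR\le|T_j|\le2t_jR$.

**Proof of theorem 4:** (i) Let $d_0$ be a large constant. Suppose first that $d\le d_0$ or $\ln(R/m)\ge d/100$. Apply lemma 4 with the largest $p\le n-2d$ such that $R(p,d)\le m$.

We have $R(p+1,d)\le2R(p,d)$. Also $R(n-2d,d)\ge R/2$, because a uniform member of $B_d$ meets $2d$ given elements with probability at most $2d^2/n$. Hence $m/2\le|T|\le m$. In this case $F(|T|)=\Omega(D(|T|))$, so $b(T)=O(F(|T|))$.

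Suppose now that $d>d_0$ and $\ln(R/m)<d/100$. Let $j\ge d/2$ be least with $2t_j\le m/R$. Hoeffding's inequality states that
$$t_i\le\exp\big(-2(i-d/2)^2/d\big)\qquad(i\ge d/2).\tag{9}$$
It shows that $j$ exists and that $j\le0.6d$.

Since $t_{\lceil d/2\rceil}\ge\frac12$, we have $j-1\ge d/2$. Minimality of $j$ and $\beta_{j-1}\le\frac32\beta_j$ give $m/R<2t_{j-1}\le5t_j$. Thus $m/10\le|T_j|\le m$.

Put $u=j-d/2+\sqrt d$. For $j\le i<j+\sqrt d$,
$$\frac{\beta_{i+1}}{\beta_i}=1-\frac{2i+1-d}{i+1}\ge1-\frac{6u}d .$$
So $\beta_{j+l}\ge\beta_j/2$ for $0\le l\le d/(12u)$, and hence $\beta_j\le24ut_j/d$. From (9) and $t_j\le\frac14$, we get $u\le2\sqrt{d\ln(1/t_j)}$. We also have $\beta_j\le t_j$ and $\ln(1/t_j)\le2\ln(R/|T_j|)$. Substituting in (8),
$$b(T_j)=O\left(\frac dn|T_j|\min\Big\{1,\sqrt{\tfrac{\ln(R/|T_j|)}d}\Big\}\right).$$
This is $O(F(|T_j|))$, since (1) gives $D(|T_j|)\ge|T_j|d/(n+1)$.

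(ii) Put $\lambda=\Phi^{-1}(1-\alpha)$ and $j=\lceil(d+\lambda\sqrt d)/2\rceil$. By the de Moivre–Laplace theorem, $t_j\to\alpha$ and $\sqrt d\,\beta_j\to2\varphi(\lambda)=2I(\alpha)$. Now (8) gives the upper bound, and theorem 3 gives the lower bound. □

**Proof of corollary 2:** Take $d=3$ and $j=2$ in (8). Then $|T_2|\sim R/2$ and $b(T_2)\le(\frac14+o(1))n^2$. Use the smaller of $T_2$ and its complement.

If $\sum_{i\le3}\binom xi\sim R/2$, then $x\sim2^{-1/3}n$. Marc's bound from section 1.2 shows that a convex set of this size has at least $\binom x2\sim2^{-5/3}n^2$ boundary segments. □

### 6.7 Summing over Clusters

**Proof of theorem 5:** Each segment between different classes lies on the boundary of exactly two clusters. Also $m_j\le R/j\le R/2$ for $j\ge2$. Summing theorem 1 over these clusters gives (i), and summing theorem 2 gives the inequality in (ii).

We check that $F(m)=\Omega(d)$ for $1\le m\le R/2$. If $\ln(R/m)\ge d/2$, this follows from (2). Otherwise, since $R\ge(n/d)^d\ge3^d$, we have $m\ge1.8^d$. Then (2) gives $F(m)\ge\frac12\cdot1.8^{d-1}\sqrt{(\ln2)/d}=\Omega(d)$.

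For (iii), consider the indices $j>M/2$, of which there are at least $M/2$. Each satisfies $\ln(R/m_j)\ge\ln j\ge\frac12\ln M$. By (2), each also satisfies $D(m_j)\ge\frac14(R/M)^{1-1/d}$. Substituting these estimates in (ii) completes the proof. □
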